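\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,float}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\zone}{\{0,1\}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\Forb}{\operatorname{Forb}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{Quantum complexity of learning hereditary graph classes\\ via edge queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many edge queries does a quantum algorithm need to reconstruct a hidden graph from a known class? Mande, Sanyal and Zamaraev studied this question for matchings and half graphs, and asked about other natural classes. We answer it for hereditary classes, that is, classes closed under deleting vertices.
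\begin{itemize}
\item For every hereditary class of bipartite graphs, the complexity on at most $n+n$ vertices is given by a counting formula. Up to polylogarithmic factors, it is the largest value of $k\sqrt t$, with $t\ge4$, such that some edit-distance ball of radius $k$ contains at least $t^k$ members of the class. For hereditary classes of arbitrary graphs, the same formula gives the cost per vertex.
\item Every hereditary class has complexity $O(n)$, $\Theta(n\log n)$ or $\Omega(n^{3/2})$. Which case holds depends only on whether half graphs, matchings and complements of matchings occur in the class.
\item For every graph $F$ containing a cycle, the exponent of learning $F$-free graphs is the larger of the Tur\'an exponent of $F$ and $2-1/(2m_2(F))$, where $m_2$ is the $2$-density. For example, the complexity is $\Theta(n^{5/3})$ for $C_4$ and $\Theta(n^{2-1/(s+1)})$ for $K_{s,s}$.
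\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

In a graph learning problem, an algorithm knows the vertex set of a hidden graph and a class to which the graph belongs, and it must find the edges by asking as few questions as possible. We consider \emph{edge queries}, each of which reveals whether one pair of vertices is adjacent. Quantum algorithms with stronger queries are studied in~\cite{MS22}.

Mande, Sanyal and Zamaraev~\cite{MSZ25} examined two families of bipartite graphs with $n$ vertices on each side. The family $\cM_n$ consists of the perfect matchings. The family $\cH_n$ consists of the relabelings of the half graph, in which $a_i$ is adjacent to $b_j$ exactly when $i\ge j$. Both families have $2^{\Theta(n\log n)}$ members, yet their quantum query complexities are far apart:
\begin{equation}\label{eq:known}
\sQ(\cM_n)=\Theta(n^{3/2}),\qquad \sQ(\cH_n)=\Theta(n\log n).
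\end{equation}
The first bound is due to van Apeldoorn et al.~\cite{AGLNWW21}. The second is proved in~\cite{MSZ25}, with a lower bound based on~\cite{HNS02}. The lower bound has since been reported to hold even when only one side is relabeled~\cite{Sen26}. The arguments are tailored to the two families, and~\cite{MSZ25} ends by asking what can be done for other natural classes.

We take up this question for \emph{hereditary} classes, those closed under isomorphism and vertex deletion. They include interval graphs, threshold graphs, planar graphs, and every class defined by forbidden subgraphs or forbidden induced subgraphs. Classically there is usually nothing to gain, since $\Omega(n^2)$ queries are needed as soon as the class contains all graphs with at most one edge. In the quantum setting the answer varies widely from class to class, and we show what it depends on.

\subsection{Our results, techniques, and comparison with prior work}

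We view a graph as a bit string indexed by pairs of vertices, so that Hamming distance is edit distance. For a set $\cC\subseteq\zone^N$, let $\sQ(\cC)$ be the bounded-error quantum query complexity of identifying a member of $\cC$. Define
\[
\kappa(\cC)=\max\bigl\{k\sqrt t:\ \text{some Hamming ball of radius $k$ contains at least $t^k$ members of }\cC\bigr\},
\]
where $k\ge1$ is an integer, $t\ge4$ is real, and the center of the ball is arbitrary. If there is no such ball, put $\kappa(\cC)=1$.

The definition is modeled on $k$ independent Grover searches, each over $t$ locations. These have $t^k$ outcomes, all within distance $k$ of the zero string, and solving them costs $\Theta(k\sqrt t)$. For matchings, the ball of radius $n$ around the empty graph has $n!$ members, which gives $\kappa(\cM_n)=\Omega(n^{3/2})$.

\subsubsection{A formula for hereditary classes}

For a class $\cX$ of bipartite graphs with given sides, let $\cX_{a,b}$ be the set of its members with sides $[a]$ and $[b]$. Our main result is as follows.

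\begin{theorem}\label{thm:bip}
Let $\cX$ be a hereditary class of bipartite graphs and let $n\ge2$. Put
\[
Q^*=\max_{a,b\le n}\max\{1,\sQ(\cX_{a,b})\},\qquad \kappa^*=\max_{a,b\le n}\kappa(\cX_{a,b}).
\]
Then $Q^*=\Omega(\kappa^*/\log^2n)$ and $Q^*=O(\kappa^*\log^5n)$. The implied constants do not depend on $\cX$.
\end{theorem}

If $\cX$ is closed under adding isolated vertices, or under duplicating vertices, then the maximum in $Q^*$ is attained at $a=b=n$. For a class $\cX$ of arbitrary graphs, let $\cX_n$ be the set of its members on $[n]$. Here the formula determines the cost per vertex.

\begin{theorem}\label{thm:gen}
Let $\cX$ be a hereditary class of graphs and let $n\ge2$. Put
\[
\bar Q=\max_{1\le m\le n}\frac{\max\{1,\sQ(\cX_m)\}}m,\qquad \bar\kappa=\max_{1\le m\le n}\frac{\kappa(\cX_m)}m.
\]
Then $\bar Q=\Omega(\bar\kappa/\log n)$ and $\bar Q=O(\bar\kappa\log^4n)$, with absolute constants. In particular, for every $\alpha\ge1$, we have $\sQ(\cX_n)=\widetilde O(n^\alpha)$ if and only if $\kappa(\cX_n)=\widetilde O(n^\alpha)$.
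\end{theorem}

The closest earlier bounds apply to arbitrary sets of strings. Kothari~\cite{Kot14} proved that if $|\cC|\le M$ and $N<M\le2^N$, then
\begin{equation}\label{eq:kothari}
\sQ(\cC)=O\left(\sqrt{\frac{N\log M}{1+\log(N/\log M)}}\right).
\end{equation}
This is optimal in terms of $M$ and $N$, but it cannot separate the two families in~\eqref{eq:known}. The upper and lower bounds in terms of the splitting parameter of Servedio and Gortler~\cite{SG04,Kot14} can differ by a factor of about $\log|\cC|$, which is polynomial in $n$ here. See~\cite{AGM26} for recent work on that parameter. The general adversary bound~\cite{LMRSS11} characterizes $\sQ(\cC)$ by a semidefinite program, which still has to be solved for each class.

Heredity cannot be dropped from our theorems. A binary code of rate $0.01$ and relative distance $0.3$ has $\kappa=1$, while identifying a codeword takes $\Omega(N/\log N)$ queries~\cite{SG04}. On the other hand, we assume no closure under deleting or adding \emph{edges}.

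The proof passes through the largest eigenvalue $\lambda$ of the graph that joins two members of the class when they differ in one pair. This eigenvalue is a standard adversary lower bound~\cite{BSS03,ABKRT21}. For the upper bound, we order the vertices at random and treat each pair as the last unknown pair of an induced subgraph. A Perron eigenvector tells us how to weight its two possible answers. The analysis adapts the leave-one-out argument of Haussler, Littlestone and Warmuth~\cite{HLW94}.

The remaining task is to turn a large eigenvalue into a crowded ball. At a size where $\lambda$ is maximal, the pairs inside a small random vertex set turn out to be nearly independent once all other pairs are revealed. An entropy estimate then produces the ball. This step is in the spirit of decorrelation by conditioning~\cite{RT12}, but it must remain accurate for bits that equal $1$ with polynomially small probability.

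\subsubsection{Classes without large matchings}

Our next result shows that the two families of~\cite{MSZ25} account for the first two jumps in complexity. A \emph{co-matching} is the bipartite complement of a perfect matching. A bipartite graph is \emph{semi-induced} in $G$ if it is formed by the edges of $G$ between two disjoint vertex sets.

\begin{theorem}\label{thm:tri}
Let $\cX$ be a hereditary class of graphs.
\begin{enumerate}
\item If members of $\cX$ have arbitrarily large semi-induced matchings or co-matchings, then $\sQ(\cX_n)=\Omega(n^{3/2})$. This is tight when $|\cX_n|=2^{O(n\log n)}$.
\item If they do not, but they have arbitrarily large semi-induced half graphs, then $\sQ(\cX_n)=\Theta(n\log n)$.
\item In the remaining case, $\sQ(\cX_n)=O(n)$.
\end{enumerate}
\end{theorem}

The main new statement is the upper bound in item 2. Item 1 and the lower bound in item 2 follow quickly from~\eqref{eq:known} and~\eqref{eq:kothari}. Atminas~\cite{Atm17} showed that the graphs in item 2 split into boundedly many cliques and independent sets, with nested neighborhoods between any two parts. A learner is not given this partition. We use the breadth-first layers and the induction from his proof, and show how to expose the layers by a quicksort-like recursion that loses only one logarithm in total.

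\subsubsection{Forbidden subgraphs}

Let $\Forb_n(F)$ be the set of graphs on $[n]$ with no subgraph isomorphic to $F$, and let $\ex(n,F)$ be their largest number of edges. The \emph{$2$-density} $m_2(F)$ is the maximum of $(e(F')-1)/(v(F')-2)$ over subgraphs $F'$ of $F$ with at least three vertices.

\begin{theorem}\label{thm:forb}
Let $F$ be a graph containing a cycle, and put $\theta=2-\frac1{2m_2(F)}$. Then
\[
\sQ(\Forb_n(F))=\Omega\bigl(n^\theta+\ex(n,F)\bigr).
\]
If $\ex(n,F)=O(n^\alpha)$, then $\sQ(\Forb_n(F))$ is $O(n^\theta+n^\alpha)$ when $\alpha\ne\theta$, and $O(n^\theta\log n)$ when $\alpha=\theta$.
\end{theorem}

We have $\ex(n,F)=O(n^{2-1/r})$ whenever $F$ is bipartite with maximum degree $r$ on one side~\cite{AKS03}. Moreover, $2m_2(F)>r$ if $F$ is $r$-regular with $r\ge2$, or if $F=K_{r,t}$ with $t\ge r\ge2$. So the complexity is $\Theta(n^\theta)$ for all these bipartite graphs, although the order of $\ex(n,F)$ is unknown for many of them. The previous approach is to find all edges by quantum search, at cost $O(n\sqrt{\ex(n,F)})$~\cite{CK12}. Table~\ref{tab} gives some examples.

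\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Class & Upper bound from \cite{CK12,Kot14} & This paper\\
\hline\hline
threshold graphs; all of Theorem~\ref{thm:tri}(2) & $O(n^{3/2})$ & $\Theta(n\log n)$\\ \hline
$C_4$-free graphs & $n^{7/4+o(1)}$ & $\Theta(n^{5/3})$\\ \hline
$C_{2\ell}$-free graphs & $n^{3/2+1/(2\ell)+o(1)}$ & $\Theta(n^{3/2+1/(4\ell-2)})$\\ \hline
$K_{s,s}$-free graphs & $n^{2-1/(2s)+o(1)}$ & $\Theta(n^{2-1/(s+1)})$\\ \hline
\end{tabular}
\caption{\label{tab}Quantum edge query complexity of some hereditary classes.}
\end{table}

\subsection{Organization}

Section~\ref{sec:prelim} collects the tools. Theorems~\ref{thm:bip} and~\ref{thm:gen} are proved in Section~\ref{sec:her}, Theorem~\ref{thm:tri} in Section~\ref{sec:tri}, and Theorem~\ref{thm:forb} in Section~\ref{sec:forb}. These three sections can be read independently. Section~\ref{sec:conc} lists open questions.

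\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the base-$2$ logarithm and $\eu$ for Euler's number. Entropy $H$, mutual information $I$ and the binary entropy function $h$ use natural logarithms. Hamming distance is denoted by $d$, and $x\oplus i$ is the string $x$ with coordinate $i$ flipped. The notation $\widetilde O$ hides powers of $\log n$. Throughout,
\[
g(p)=2\sqrt{p(1-p)}.
\]
We need the following comparison between the concave functions $g$ and $h$. It is a form of the usual comparison between relative entropy and Hellinger distance, and is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gh}
If $P$ is a random variable in $[0,1]$ with mean $p\in(0,1/2]$, then
\[
h(p)-\E h(P)\le\bigl(10+8\ln(1/p)\bigr)\sqrt p\,\bigl(g(p)-\E g(P)\bigr).
\]
\end{lemma}

\subsection{Query complexity}

A quantum query to $x$ maps $|i,b\rangle$ to $|i,b\oplus x_i\rangle$. An algorithm identifies $\cC$ if it outputs $x$ with probability at least $2/3$ for every $x\in\cC$. Only queries are counted.

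The \emph{flip graph} of $\cC$ has vertex set $\cC$ and joins strings at distance one. Let $\lambda(\cC)$ be the largest eigenvalue of its adjacency matrix, with $\lambda(\emptyset)=0$.

\begin{lemma}\label{lem:adv}
$\sQ(\cC)=\Omega(\lambda(\cC))$.
\end{lemma}
\begin{proof}
Let $\Gamma\ne0$ be a nonnegative symmetric matrix indexed by $\cC$, with zero diagonal. Let $\Gamma_i$ retain only its entries $(x,y)$ with $x_i\ne y_i$. The spectral adversary bound~\cite{BSS03} states that $\sQ(\cC)=\Omega(\|\Gamma\|/\max_i\|\Gamma_i\|)$. If $\Gamma$ is the adjacency matrix of the flip graph, each $\Gamma_i$ is the adjacency matrix of a matching, so $\|\Gamma_i\|\le1$.
\end{proof}

All our algorithms will be described classically. A \emph{priced tree} for $\cC$ is a decision tree that identifies every member of $\cC$, in which the two answers at each node have positive prices \emph{whose product is $1$}. The cost of an input is the total price of the answers it receives. A bit that is already determined need not be queried and costs nothing. To \emph{read} a bit means to query it with both prices equal to $1$.

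Let $\sW(\cC)$ be the infimum, over finitely supported distributions on priced trees, of the largest expected cost of an input. The next lemma is a version of the weighted decision tree method of Beigi and Taghavi~\cite{BT20} and Cornelissen, Mande and Patro~\cite{CMP22}, which builds on~\cite{Kot14,LL16}.

\begin{lemma}\label{lem:price}
$\sQ(\cC)=O(\sW(\cC))$.
\end{lemma}
\begin{proof}
By~\cite{LMRSS11}, if vectors $u_{x,i}$ satisfy $\sum_{i:x_i\ne y_i}\langle u_{x,i},u_{y,i}\rangle=1$ for all distinct $x,y\in\cC$, then $\sQ(\cC)=O(\max_x\sum_i\|u_{x,i}\|^2)$.

Given a random priced tree $T$, use one coordinate for each pair $(T,v)$, where $v$ is a node of $T$. If $x$ reaches $v$, the node queries $i$, and $x$ pays $c$ there, set this coordinate of $u_{x,i}$ to $\sqrt{c\Pr[T]}$. Set all other coordinates to zero. Then $\sum_i\|u_{x,i}\|^2$ is the expected cost of $x$. For $x\ne y$, the only node of $T$ that contributes to the constraint is the one where their paths separate. It contributes $\Pr[T]$, because its prices have product $1$.
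\end{proof}

\subsection{Learning hidden graphs}

We treat bipartite and arbitrary graphs together where possible. In the bipartite setting every vertex has a known side, isomorphisms preserve sides, and $\Pi(V)$ is the set of pairs in $V$ with one vertex on each side. For arbitrary graphs, $\Pi(V)$ is the set of all pairs in $V$.

Let $\cX[V]\subseteq\zone^{\Pi(V)}$ be the set of members of $\cX$ on $V$. Heredity says that if $x\in\cX[V]$ and $U\subseteq V$, then the restriction $x[U]$ of $x$ to $\Pi(U)$ lies in $\cX[U]$. To \emph{read a vertex} means to read all pairs containing it.

\section{Learning hereditary classes}\label{sec:her}

We bound $\kappa$ in terms of $\sW$, then $\sW$ in terms of $\lambda$, and finally $\lambda$ in terms of $\kappa$. By Lemmas~\ref{lem:adv} and~\ref{lem:price}, the quantum complexity lies between $\lambda$ and $\sW$, up to constants.

\subsection{Counting the graphs in a ball}

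\begin{lemma}\label{lem:kraft}
For every $\cC\subseteq\zone^N$, we have $\kappa(\cC)\le\max\{1,3\sW(\cC)\}$.
\end{lemma}
\begin{proof}
Let $B$ be the set of members of $\cC$ within distance $k$ of a string $z$, and suppose that $|B|\ge t^k$ with $t\ge4$. Let $w>\sW(\cC)$. By averaging, some priced tree has costs $w_x$ whose mean over $x\in B$ is at most $w$.

Put $s=k/w$ and walk down this tree at random. At a node querying $i$, let $c$ be the price of the answer $z_i$, and let $c'=1/c$ be the other price. Follow the answer $z_i$ with probability $1/(1+sc)$, and the other answer with the remaining probability $1/(1+c'/s)$.

Let $\pi_x$ be the probability of reaching the leaf of $x\in B$. The path to this leaf disagrees with $z$ at most $k$ times. Using $\ln(1+sc)\le sc$ for the agreements and concavity for the disagreements, we get
\[
\ln(1/\pi_x)\le sw_x+k\ln\left(1+\frac{w_x}{sk}\right).
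\]
Since $\sum_{x\in B}\pi_x\le1$, the mean of the left side over $B$ is at least $\ln|B|$. By concavity again,
\[
k\ln t\le k+k\ln(1+w^2/k^2).
\]
Thus $w^2/k^2\ge t/\eu-1\ge t/9$, that is, $k\sqrt t\le3w$.
\end{proof}

\subsection{The algorithm}

\begin{lemma}\label{lem:algo}
For hereditary classes of bipartite graphs and of arbitrary graphs, respectively,
\[
\sW(\cX_{a,b})\le\sum_{i=1}^a\sum_{j=1}^b\frac{\lambda(\cX_{i,j})}{ij},
\qquad
\sW(\cX_n)\le n\sum_{m=2}^n\frac{\lambda(\cX_m)}{\binom m2}.
\]
\end{lemma}
\begin{proof}
For each vertex subset $U$, fix a positive function $\phi_U$ on $\cX[U]$ that is a Perron eigenvector on every component of the flip graph. Extend it by zero outside $\cX[U]$. For $y\in\cX[U]$ and $e\in\Pi(U)$, put $r_U(y,e)=\phi_U(y\oplus e)/\phi_U(y)$. The eigenvalue equation gives
\begin{equation}\label{eq:perron}
\sum_{e\in\Pi(U)}r_U(y,e)\le\lambda(\cX[U]).
\end{equation}

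Suppose that all pairs of $\Pi(U)$ other than $e$ are known. We determine $e$ \emph{relative to $U$} as follows. If only one of the two completions lies in $\cX[U]$, then the answer is forced by heredity. If both completions $y^0,y^1$ lie in $\cX[U]$, we query $e$ with prices $r_U(y^0,e)$ and $r_U(y^1,e)$, whose product is $1$. In either case, the hidden graph $x$ pays exactly $r_U(x[U],e)$.

In the bipartite setting, order the sides independently and uniformly as $u_1,\dots,u_a$ and $v_1,\dots,v_b$. Process the pairs $u_iv_j$ in lexicographic order of $(i,j)$, and determine $u_iv_j$ relative to
\[
U=\{u_1,\dots,u_i,v_1,\dots,v_j\}.
\]
All other pairs of $\Pi(U)$ have already been processed. Conditioned on the set $U$, the pair $u_iv_j$ is uniform in $\Pi(U)$. By~\eqref{eq:perron}, its expected price is at most $\lambda(\cX_{i,j})/(ij)$.

For arbitrary graphs, take a uniform order $v_1,\dots,v_n$ and process the pairs $v_iv_j$ with $i<j$ lexicographically. Determine $v_iv_j$ relative to $U=\{v_1,\dots,v_i,v_j\}$. Again all other pairs of $\Pi(U)$ are known, and $v_iv_j$ is uniform in $\Pi(U)$ given $U$. Its expected price is at most $\lambda(\cX_{i+1})/\binom{i+1}2$. For each $i$ there are fewer than $n$ choices of $j$.
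\end{proof}

\subsection{From an eigenvector to a ball}

\begin{lemma}\label{lem:ball}
Let $\cX$ be hereditary, in either setting, and let $|V|\ge2$. Suppose that $\lambda(\cX[U])\le\lambda(\cX[V])$ for all $U\subseteq V$. Then
\[
\lambda(\cX[V])=O\bigl(\kappa(\cX[V])\log^3|V|\bigr).
\]
\end{lemma}
\begin{proof}
Write $\cC=\cX[V]$, $\Pi=\Pi(V)$, $N=|\Pi|$, $\lambda=\lambda(\cC)$ and $\kappa=\kappa(\cC)$. Put $\eta=c/\log N$, where $c\in(0,1/2]$ is an absolute constant fixed in Step 2. We may assume that the flip graph has an edge, so $\lambda\ge1$. Since $\lambda\le N$, we may also assume that $N$ is large enough that $2/N\le\eta^2/4$.

Let $\phi$ be a nonnegative unit eigenvector for $\lambda$, and draw $x\in\cC$ with probability $\phi(x)^2$. For $e\in\Pi$ and $S\subseteq\Pi-e$, define
\[
\gamma(e\mid S)=\E\,g\bigl(\Pr[x_e=1\mid x_S]\bigr).
\]
Since $g$ is concave, enlarging $S$ cannot increase this quantity. If $\mu_U$ is the distribution of $x[U]$, then
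\begin{equation}\label{eq:rayleigh}
\sum_{e\in\Pi(U)}\gamma(e\mid\Pi(U)-e)=\sum_{e\in\Pi(U)}\sum_y\sqrt{\mu_U(y)\mu_U(y\oplus e)}\le\lambda(\cX[U])\le\lambda.
\end{equation}
Indeed, $\sqrt{\mu_U}$ is a unit vector supported on $\cX[U]$, and the double sum is its Rayleigh quotient. Equality holds throughout for $U=V$.

\paragraph{Step 1: revealing most of the graph.}
Independently of $x$, include each vertex in $U$ with probability $1-\eta$, and let $R=\Pi(V\setminus U)$. For a pair $e$, the set $U\cup e$ is independent of which ends of $e$ lie in $U$. Put $f_e=\E_U\gamma(e\mid\Pi(U\cup e)-e)$. Averaging~\eqref{eq:rayleigh} over $U$ gives $(1-\eta)^2\sum_ef_e\le\lambda$.

If $e\in R$, then $\Pi(U\cup e)-e\subseteq\Pi\setminus R$. Hence
\begin{equation}\label{eq:upper}
\E_U\sum_{e\in R}\gamma(e\mid\Pi\setminus R)\le\eta^2\sum_ef_e\le\frac{\eta^2\lambda}{(1-\eta)^2}\le(1+6\eta)\eta^2\lambda.
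\end{equation}
On the other hand, equality in~\eqref{eq:rayleigh} for $V$ gives
\begin{equation}\label{eq:lower}
\E_U\sum_{e\in R}\gamma(e\mid\Pi-e)=\eta^2\lambda.
\end{equation}
So, once the pairs outside $R$ are known, the pairs in $R$ say little about each other.

For $e\in R$, define
\[
P_e=\Pr[x_e=1\mid x_{\Pi-e}],\qquad p_e=\E[P_e\mid U,x_{\Pi\setminus R}],\qquad D_e=g(p_e)-\E[g(P_e)\mid U,x_{\Pi\setminus R}].
\]
Concavity gives $D_e\ge0$. By~\eqref{eq:upper} and~\eqref{eq:lower}, we have $\E\sum_{e\in R}g(p_e)\ge\eta^2\lambda$ and $\E\sum_{e\in R}D_e\le6\eta^3\lambda$. Therefore some outcome of $(U,x_{\Pi\setminus R})$ satisfies
\begin{equation}\label{eq:outcome}
\sum_{e\in R}\left(g(p_e)-\frac{D_e}{12\eta}\right)\ge\frac{\eta^2\lambda}2.
\end{equation}
We condition on this outcome for the rest of the proof. Complementing a coordinate changes neither $\kappa$ nor~\eqref{eq:outcome}, so we may assume that $p_e\le1/2$ for all $e\in R$.

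\paragraph{Step 2: selecting nearly independent bits of similar bias.}
The terms with $p_e<N^{-4}$ contribute at most $2/N\le\eta^2\lambda/4$ to~\eqref{eq:outcome}. Divide the other terms into at most $4\log N$ groups according to the dyadic range of $p_e$. Some group $T$ contributes at least $\eta^2\lambda/(16\log N)$. Say that $p/2<p_e\le p$ on $T$, where $p\le1/2$. Since $g(p_e)\le2\sqrt p$, we obtain
\begin{equation}\label{eq:bucket}
|T|\sqrt p\ge\frac{\eta^2\lambda}{32\log N},\qquad \sum_{e\in T}D_e\le24\eta|T|\sqrt p.
\end{equation}
It remains to show that $|T|\sqrt p=O(\kappa)$.

Put $\rho=1/64$ and $m=\rho\sum_{e\in T}p_e\ge p|T|/128$. The chain rule gives
\[
H(x_T\mid x_{\Pi\setminus T})\ge\sum_{e\in T}H(x_e\mid x_{\Pi-e})=\sum_{e\in T}\E h(P_e).
\]
By Lemma~\ref{lem:gh} and~\eqref{eq:bucket},
\begin{equation}\label{eq:tc}
\sum_{e\in T}h(p_e)-H(x_T\mid x_{\Pi\setminus T})\le(10+32\ln N)\cdot24\eta\,p|T|\le m,
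\end{equation}
where the last inequality holds for a sufficiently small absolute constant $c$.

\paragraph{Step 3: choosing a center.}
Obtain $z$ from $x$ by changing each $1$ in $T$ to $0$ independently with probability $\rho$. Then $\E\,d(x,z)=m$, and $z$ agrees with $x$ outside $T$. Since the changes are independent,
\[
I(x_T;z_T\mid x_{\Pi\setminus T})=H(z_T\mid x_{\Pi\setminus T})-\sum_{e\in T}H(z_e\mid x_e)\le\sum_{e\in T}I(x_e;z_e).
\]
Together with~\eqref{eq:tc}, this gives $H(x\mid z)\ge\sum_{e\in T}H(x_e\mid z_e)-m$.

The event $(x_e,z_e)=(1,0)$ has probability $\rho p_e$, and $\Pr[z_e=0]\ge1/2$. Hence $H(x_e\mid z_e)\ge\rho p_e\ln\frac1{2\rho p}$. Put $s=2\eu^2\rho p$, and note that $s\le p/4\le1/8$. We have shown that
\begin{equation}\label{eq:entlow}
H(x\mid z)\ge m\ln(1/s)+m.
\end{equation}

We now bound this entropy from above. By the definition of $\kappa$, at most $\max\{4,\kappa^2/k^2\}^k$ members of $\cC$ lie at distance $k\ge1$ from any given string. So for every $z$,
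\[
\sum_{y\in\cC}s^{d(y,z)}\le1+\sum_{k\ge1}(4s)^k+\sum_{k\ge1}\frac{(2\kappa\sqrt s)^{2k}}{(2k)^{2k}}\le8s+\eu^{2\kappa\sqrt s}\le\eu^{5\kappa\sqrt s},
\]
where we used $8s\le3\kappa\sqrt s$. Compare the law of $x$ given $z$ with the distribution on $\cC$ proportional to $s^{d(\cdot,z)}$. Since relative entropy is nonnegative,
\[
H(x\mid z)\le m\ln(1/s)+5\kappa\sqrt s.
\]
With~\eqref{eq:entlow}, this yields $m\le5\kappa\sqrt s$, and so $|T|\sqrt p\le320\kappa$. The first inequality in~\eqref{eq:bucket} completes the proof.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:bip}]
Let $\lambda^*$ and $W^*$ be the maxima of $\lambda(\cX_{a,b})$ and $\sW(\cX_{a,b})$ over $a,b\le n$. Lemma~\ref{lem:algo} gives $W^*=O(\lambda^*\log^2n)$. By Lemmas~\ref{lem:kraft} and~\ref{lem:adv},
\[
\kappa^*\le1+3W^*=O(Q^*\log^2n).
\]
Sizes that attain $\lambda^*$ satisfy the hypothesis of Lemma~\ref{lem:ball}, so $\lambda^*=O(\kappa^*\log^3n)$. By Lemma~\ref{lem:price}, $Q^*=O(1+W^*)=O(\kappa^*\log^5n)$.
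\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\bar\lambda$ and $\bar W$ be the maxima of $\lambda(\cX_m)/m$ and $\sW(\cX_m)/m$ over $m\le n$. Lemma~\ref{lem:algo} gives $\bar W=O(\bar\lambda\log n)$, and hence $\bar\kappa\le1+3\bar W=O(\bar Q\log n)$. If $m$ attains $\bar\lambda$, then $\lambda(\cX_j)\le\lambda(\cX_m)$ for all $j\le m$. So Lemma~\ref{lem:ball} gives $\bar\lambda=O(\bar\kappa\log^3n)$, and $\bar Q=O(1+\bar W)=O(\bar\kappa\log^4n)$.
\end{proof}

\section{Learning classes without large matchings}\label{sec:tri}

In this section we prove Theorem~\ref{thm:tri}, starting with bipartite graphs. Costs are expected costs of random priced trees. Implied constants may depend on the sizes of the excluded matchings and co-matchings.

\subsection{Finding a neighborhood}

Suppose that a bipartite graph with sides $S,T$ has no induced matching with $k$ edges. If $P\subseteq S$ is a minimal set dominating a given subset of $T$, then $|P|<k$. Indeed, each vertex of $P$ has a private neighbor, and these edges form an induced matching. We need to find a dominating set of bounded size at linear cost.

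\begin{lemma}\label{lem:cover}
Let $n\ge2$ and $|S|,|T|\le n$, and suppose that the hidden bipartite graph between $S$ and $T$ has no induced matching with $k$ edges. At cost $O(n)$ one can find the set $Y\subseteq T$ of non-isolated vertices, a set $P\subseteq S$ with $|P|<2k$, and a neighbor in $P$ for each vertex of $Y$.
\end{lemma}
\begin{proof}
Fix an order on $S$, and let $f(v)$ be the first neighbor of $v\in Y$. Pad $T$ to size $n$ with isolated dummy vertices. Initially no vertex is marked, and $P_0=\emptyset$.

A \emph{visit at time $t$} to a marked vertex does nothing. A visit to an unmarked vertex $v\in T$ scans $S$ in order until an edge to $v$ is found. It pays $1/\sqrt{nt}$ per non-edge and $\sqrt{nt}$ for an edge. If an edge is found, the visit is a \emph{hit}. We then add $f(v)$ to $P_0$ and query it against all unmarked vertices, paying $1/\sqrt t$ per non-edge and $\sqrt t$ per edge. All its neighbors, including $v$, become marked.

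For $t=1,\dots,n$, visit an independent uniform vertex of $T$ at time $t$. Then make a final pass that visits every vertex of $T$ at time $n$. At the end, the marked set is $Y$, and $P_0$ dominates it.

Let $w_t$ be the number of unmarked vertices of $Y$ after $t-1$ random visits. Any $k$ vertices of $Y$ include distinct $v,v'$ with $f(v)$ adjacent to $v'$, since otherwise the edges $f(v)v$ would form an induced matching. By Tur\'an's theorem, any $w$ vertices of $Y$ therefore contain at least $w^2/(2k)$ ordered pairs $(v,v')$, possibly with $v=v'$, such that $f(v)$ is adjacent to $v'$. Hence
\[
\E w_{t+1}\le\E w_t-\frac{(\E w_t)^2}{2kn},\qquad\text{which gives}\qquad\E w_t\le\frac{2kn}t.
\]
In particular, the $t$-th random visit is a hit with probability at most $2k/t$. The random visits cost at most
\[
\sum_{t=1}^n\left[\sqrt{\frac nt}+\frac{2k}t\left(\sqrt{nt}+\frac n{\sqrt t}\right)+\sqrt t\,\E(w_t-w_{t+1})\right]=O(n).
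\]
Here summation by parts bounds the contribution of the last term by $\sum_t\E w_t/\sqrt t$. The final pass costs $O(n+n\,\E w_{n+1})=O(n)$. Counting hits also gives $\E|P_0|=O(\log n)$.

We prune $P_0$ by sampling, as in Clarkson's algorithm~\cite{Cla95}. Sample each vertex of $Y$ with probability $n^{-1/2}$, and read all pairs between $P_0$ and the sample. Choose a minimal $P_1\subseteq P_0$ dominating the sample, and read its vertices. Let $Y'$ be the part of $Y$ that $P_1$ does not dominate. Read all pairs between $P_0$ and $Y'$, choose a minimal $P_2\subseteq P_0$ dominating $Y'$, and output $P=P_1\cup P_2$.

At most $n^k$ subsets of $S$ have size below $k$. A subset that misses more than $(k+1)\sqrt n\ln n$ vertices of $Y$ dominates the sample with probability at most $n^{-k-1}$. Thus $\E[\,|Y'|\mid P_0]=O(\sqrt n\log n)$, and pruning costs $O(n+\sqrt n\log^2n)=O(n)$.
\end{proof}

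\subsection{Bipartite graphs}

Let $\cF(p,q)$ be the class of bipartite graphs with no induced matching on $p+p$ vertices and no induced co-matching on $q+q$ vertices. Given a bipartite graph with sides $A,B$, orient each pair $(a,b)\in A\times B$ as $a\to b$ if it is an edge, and as $b\to a$ otherwise. Write $N^+$ and $N^-$ for out- and in-neighborhoods. We use the following observation from the proof in~\cite{Atm17}.

\begin{lemma}\label{lem:reduce}
Let $G\in\cF(p,q)$ with $p,q\ge2$, and let $u\to v$. The subgraph induced by $N^-(u)\cup N^+(v)$ is in $\cF(p-1,q)$ if $u\in A$, and in $\cF(p,q-1)$ if $u\in B$.
\end{lemma}
\begin{proof}
If $u\in A$, then $uv$ is an edge, and the two sets consist of non-neighbors of $u$ and of $v$. So $uv$ extends any induced matching between them. The other case is complementary.
\end{proof}

\begin{lemma}\label{lem:bipfast}
For fixed $p,q\ge1$, a member of $\cF(p,q)$ on at most $n$ vertices, $n\ge2$, can be learned at cost $O(n\log n)$.
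\end{lemma}
\begin{proof}
We use induction on $p+q$. If $p=1$ or $q=1$, there is nothing to learn. Otherwise put $k=\max\{p,q\}$. We describe a recursive call on a vertex set $V$, which returns at once if $V$ misses a side. Neighborhoods and directed distances refer to the subgraph induced by $V$.

\paragraph{The layers.}
Choose a uniform pivot $z\in V$ and read it. Independently, choose an integer $r\ge3$ with $\Pr[r\ge3+i]=2^{-i}$ for $i\ge0$. All sufficiently large values of $r$ will lead to the same tree. Let $d^+(x)$ be the distance from $z$ to $x$, and let $d^-(x)$ be the distance from $x$ to $z$. Put $L_i^\pm=\{x:d^\pm(x)=i\}$.

The arcs from either side to the other contain no induced matching with $k$ edges. So Lemma~\ref{lem:cover} finds the layers $L_i^\pm$ with $i\le r$ one after another. Since $\E r=O(1)$, this costs $O(|V|)$. It also gives every vertex of $L_i^\pm$, $i\ge1$, a \emph{parent} in $L_{i-1}^\pm$, with fewer than $2k$ distinct parents per layer.

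Let $Z$ consist of the vertices on the side of $z$ that lie outside $L_2^+\cup L_2^-$. These are exactly the vertices on that side with the same neighborhood as $z$, so all pairs meeting $Z$ are known. Every $x\notin Z$ has $\min\{d^+(x),d^-(x)\}\le2$. Define
\[
V^\pm=\{x\in V\setminus Z:d^\pm(x)\ge r\},\qquad K=\{x\in V\setminus Z:d^+(x)\le r\text{ and }d^-(x)\le r\}.
\]
The sets $V^+$ and $V^-$ are disjoint and omit $z$. We recurse on both.

\paragraph{The remaining pairs.}
The values $\delta^\pm=\min\{d^\pm,r+1\}$ are known. Consider $x,y\notin Z$ on opposite sides. If $\delta^+(x)\ge\delta^+(y)+2$, then $y\to x$ is impossible, so the pair is known. A gap of at least $2$ in $\delta^-$ likewise determines the pair.

Assume that both gaps are at most $1$. If one of the four values is $r+1$, the pair lies inside $V^+$ or inside $V^-$. Otherwise $x,y\in K$. One of them, say $x$, is on the side opposite to $z$, so $d^+(x)\ge3$ or $d^-(x)\ge3$. By parity, the pair then joins $L_i^+$ to $L_{i+1}^+$, or $L_i^-$ to $L_{i+1}^-$, for some $2\le i<r$.

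To learn the pairs between $L_i^+\cap K$ and $L_{i+1}^+\cap K$, split the first set according to parents. Let $v\in L_{i-1}^+$ be a parent, and let $u\in L_{i-2}^+$ be the parent of $v$. The children of $v$ lie in $N^+(v)$. Also $L_{i+1}^+\subseteq N^-(u)$, because this layer is on the side opposite to $u$ and cannot receive an arc from $u$. By Lemma~\ref{lem:reduce}, the graph between the children of $v$ in $K$ and $L_{i+1}^+\cap K$ belongs to a known class with smaller $p+q$. We learn it by induction. The layers $L_i^-$ are handled in the same way, with all arcs reversed.

Every vertex of $K$ occurs in $O(k)$ of these subproblems, so together they cost $O(|K|\log n)$.

\paragraph{The total cost.}
It suffices to show that, summing over all recursive calls, $\E\sum|K|\le2n$ and $\E\sum|V|=O(n\log n)$.

Say that a call \emph{drops} the vertices outside $V^+\cup V^-$. Fix $z$ and $x$, and put $D=\max\{d^+(x),d^-(x)\}$. Membership of $x$ in $K$ requires $r\ge D$, and $r>D$ causes $x$ to be dropped. Since $\Pr[r\ge D]\le2\Pr[r>D]$, the expected size of $K$ is at most twice the expected number of dropped vertices. A vertex is dropped at most once, which proves the first bound.

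For the second, write $x\prec z$ if the distance from $x$ to $z$ is at most $2$ and the distance from $z$ to $x$ is at least $3$. This relation is asymmetric, and we have $V^+\subseteq\{x:x\prec z\}$ and $V^-\subseteq\{x:z\prec x\}$.

Let $S$ be the set of $z$ for which more than $7|V|/8$ vertices $x$ satisfy $x\prec z$. If $S\ne\emptyset$, asymmetry gives some $z\in S$ with $x\not\prec z$ for at least half of the $x\in S$. Hence $|S|<|V|/4$. The same holds for the reverse relation. So with probability at least $1/2$, both recursive calls have size at most $7|V|/8$. Each vertex therefore takes part in $O(\log n)$ calls in expectation.
\end{proof}

\subsection{General graphs}

A vertex set is \emph{homogeneous} if it is a clique or an independent set. Two vertices are \emph{twins} if no third vertex is adjacent to exactly one of them. We use two known facts about a graph with no semi-induced matching or co-matching on $k+k$ vertices.
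\begin{enumerate}
\item[(F1)] Its vertices can be partitioned into a number of homogeneous sets that is bounded in terms of $k$~\cite[Theorem~1.2]{Atm17}.
\item[(F2)] If it also has no semi-induced half graph on $k+k$ vertices, then its number of twin classes is bounded in terms of $k$ (\cite{DOOV96}; see~\cite[Corollary~1]{DMS26}).
\end{enumerate}

\begin{lemma}\label{lem:hom}
Suppose that the hidden graph has $n\ge2$ vertices and no semi-induced matching or co-matching on $k+k$ vertices. At cost $O(n\log n)$ one can find a nonempty homogeneous set, together with its type, whose expected size is $\Omega(n)$.
\end{lemma}
\begin{proof}
By (F1), there is a homogeneous set $J$ of size at least $\beta n$, where $\beta>0$ depends only on $k$. Work with the graph or its complement, each with probability $1/2$. Put $\varepsilon=\beta/(16k)$.

Start with the whole vertex set $W$. Repeat the following $\lceil1/\varepsilon\rceil$ times: read a uniform vertex of the graph, and delete its neighbors from $W$. Next, read $O(\log n)$ random pairs at each vertex to estimate its degree in $W$. By the Chernoff bound, with probability at least $1/2$ this gives a set $W'\subseteq W$ that contains all vertices of degree at most $\varepsilon n$ in $W$, and none of degree above $2\varepsilon n$.

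Finally, scan the pairs of surviving vertices of $W'$, paying $1/n$ per non-edge and $n$ per edge. On finding an edge, read both ends and delete their neighborhoods from $W'$. The edges found form an induced matching, so there are fewer than $k$ of them, and the scan costs $O(n)$. The surviving set is always independent. Output it, or a single vertex if it is empty.

To bound its size, assume that $J$ is independent in the graph we chose. Call a step of the first stage \emph{good} if it chooses a vertex of $J$ and, whenever at least half of $J$ has more than $\varepsilon n$ neighbors in $W$, it chooses one of those vertices. Given the past, each step is good with probability at least $\beta/2$.

If all steps are good, then $J\subseteq W$. Moreover, at least half of $J$ ends with degree at most $\varepsilon n$ in $W$, since otherwise every step would have deleted more than $\varepsilon n$ vertices. So with constant probability the output has size at least $\beta n/2-4k\varepsilon n=\beta n/4$.
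\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
Suppose that one of the three patterns occurs semi-induced in all sizes. By Ramsey's theorem and heredity, it occurs in all sizes as a member of $\cX$ with both sides homogeneous. Permuting the sides reduces learning $\cM_{\lfloor n/2\rfloor}$, or $\cH_{\lfloor n/2\rfloor}$, to learning $\cX_n$. For odd $n$, keep one more vertex of a larger pattern that is adjacent to all or none of the other side. The lower bounds now follow from~\eqref{eq:known}, and the upper bound in item 1 follows from~\eqref{eq:kothari}.

For the upper bound in item 2, find a homogeneous set using Lemma~\ref{lem:hom}. Learn the bipartite graph between this set and the other vertices using Lemma~\ref{lem:bipfast}, and recurse on the other vertices. The expected number of remaining vertices decreases geometrically, so $\sW(\cX_n)=O(n\log n)$.

For item 3, maintain a set $P$ of vertices that have been read, no two of which are twins. By (F2), $|P|=O(1)$. Group the other vertices into $O(1)$ cells according to their neighborhoods in $P$. Consider in turn the pairs within each cell and the pairs between each two cells. Order them so that every pair after the first shares a vertex with an earlier one. Read the first pair and scan the others, paying $1/n$ for the same answer and $n$ for a different one.

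If no different answer occurs, the graph is known. Otherwise, the first such answer exhibits a vertex $v$ that distinguishes two other vertices in a common cell. Then $v$ has no twin in $P$. Read $v$, add it to $P$, and start again. There are $O(1)$ rounds, each of cost $O(n)$.

In both cases, Lemma~\ref{lem:price} gives the quantum bound.
\end{proof}

\section{Learning graphs with a forbidden subgraph}\label{sec:forb}

We now prove Theorem~\ref{thm:forb}. Write $m_2=m_2(F)>1$, $f=e(F)$ and $N=\binom n2$. We may assume that $F$ has no isolated vertices and that $n$ is large. Constants may depend on $F$ and $\alpha$.

\subsection{Lower bound}

Let $\lambda=\lambda(\Forb_n(F))$. The subgraphs of an extremal graph form a cube in the flip graph, so $\lambda\ge\ex(n,F)$.

Let $a_i$ be the number of $F$-free graphs with $i$ edges. The flip graph has $ia_i$ edges between levels $i-1$ and $i$. Hence $\lambda\ge i\sqrt{a_i/a_{i-1}}$ whenever $a_i>0$. Multiplying these inequalities for $i\le k$ gives $\lambda^k\ge k!\sqrt{a_k}$, and so
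\begin{equation}\label{eq:levels}
\lambda\ge(k/\eu)\,a_k^{1/(2k)}.
\end{equation}

Let $F'\subseteq F$ attain $m_2$, and let $k=\lfloor c\,n^{2-1/m_2}\rfloor$ for a small constant $c>0$. A uniform graph with $2k$ edges has at most $n^{v(F')}(2k/N)^{e(F')}\le k/2$ copies of $F'$ in expectation. By Markov's inequality and deleting an edge from each copy, at least half of these graphs contain an $F$-free subgraph with $k$ edges. Double counting gives
\[
a_k\ge\frac12\binom Nk\Big/\binom{2k}k\ge\left(\frac N{8k}\right)^k.
\]
By~\eqref{eq:levels}, $\lambda=\Omega(\sqrt{kN})=\Omega(n^\theta)$. The lower bound follows from Lemma~\ref{lem:adv}.

\subsection{Upper bound}

The case $\alpha\ge2$ is trivial. So let $1\le\alpha<2$, and choose $A\ge1$ such that $\ex(j,F)\le Aj^\alpha$ for all $j$. The algorithm follows the container method of Kleitman and Winston~\cite{KW82}: it queries a constant fraction of the unknown pairs while meeting few edges. We obtain well-distributed copies of $F$ by sampling vertices, in the spirit of~\cite{FMS20}.

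We use Janson's inequality~\cite{Jan90} in the following form. Let $T_p$ contain each element of $T$ independently with probability $p$, and let $(\sigma_i)$ be a finite indexed family of nonempty subsets of $T$. Put
\[
\mu=\sum_ip^{|\sigma_i|},\qquad\Delta=\sum_{(i,i'):\ \sigma_i\cap\sigma_{i'}\ne\emptyset}p^{|\sigma_i\cup\sigma_{i'}|},
\]
where the second sum includes $i=i'$. Then $T_p$ contains no $\sigma_i$ with probability at most $\exp(-\mu^2/(2\Delta))$.

\begin{lemma}\label{lem:phase}
There is a constant $\varepsilon>0$ with the following property. Given any set $T$ of $\delta n^2\ge4An^\alpha$ pairs of a hidden $F$-free graph, one can determine at least $\varepsilon|T|$ of them at cost
\[
O\bigl(n^\theta\,\delta^{(\theta-\alpha)/(2-\alpha)}\bigr).
\]
\end{lemma}
\begin{proof}
Put $j=\lceil(4A/\delta)^{1/(2-\alpha)}\rceil$, $q=j/n$ and $p=q^{1/m_2}$. Then $2\le j\le n$ and $\ex(j,F)\le\delta j^2/4$.

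View $T$ as a graph. For each of the $M=\binom nj$ vertex sets $U$ of size $j$, fix a maximal family $\cP_U$ of edge-disjoint copies of $F$ in $T[U]$. On average, $T[U]$ has at least $\delta j^2/2$ edges. At most $\ex(j,F)$ of its edges lie outside the copies in $\cP_U$. Hence $\sum_U|\cP_U|\ge Mq^2|T|/(4f)$.

Apply Janson's inequality to the edge sets of all these copies, counted with multiplicity. Then $\mu\ge Mq^2p^f|T|/(4f)$. Let $\tau$ be a nonempty set of edges of one copy, spanning $v(\tau)$ vertices. It lies in at most one member of each $\cP_U$, and so in at most $Mq^{v(\tau)}$ copies overall. The definition of $m_2$ gives $q^{v(\tau)}\le q^2p^{|\tau|-1}$. Summing over the possible intersections $\tau$, we get $\Delta\le\mu\,2^fMq^2p^{f-1}$. Consequently,
\[
\Pr[T_p\text{ is $F$-free}]\le\eu^{-c_0p|T|},\qquad\text{where }c_0=\frac1{f2^{f+3}}.
\]

Put $k=\lceil2p|T|\rceil$, so that $\Pr[|T_p|\le k]\ge1/2$. The fraction of $i$-subsets of $T$ that are $F$-free is nonincreasing in $i$. Thus $T$ has at most $2\eu^{-c_0p|T|}\,|T|^k/k!$ subsets of size $k$ that are $F$-free. Note that $p|T|\ge n^{1-1/m_2}$ is large, and in particular $k\le3p|T|$. Define $\varepsilon$ by $(1-\varepsilon)^3=\eu^{-c_0/2}$. The number of $F$-free $k$-subsets of $T$ is then less than
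\begin{equation}\label{eq:cand}
\frac{((1-\varepsilon)|T|)^k}{k!}.
\end{equation}

Now make $\lceil\varepsilon|T|\rceil$ queries in $T$. Call an $F$-free $k$-subset of $T$ a \emph{candidate} if it agrees with the answers to these queries so far. Always query an unqueried pair that lies in the fewest candidates.

Before each query, at least $(1-\varepsilon)|T|$ pairs are unqueried. If $i<k$ edges have been found, every candidate contains exactly $k-i$ unqueried pairs. So finding another edge multiplies the number of candidates by at most $(k-i)/((1-\varepsilon)|T|)$. By~\eqref{eq:cand}, no candidate could remain after the $k$-th edge is found. But those $k$ edges would themselves form a candidate. Hence fewer than $k$ edges are found.

Price non-edges at $\sqrt p$ and edges at $1/\sqrt p$. The cost is
\[
O(|T|\sqrt p)=O\bigl(\delta n^2(j/n)^{2-\theta}\bigr)=O\bigl(n^\theta\delta^{(\theta-\alpha)/(2-\alpha)}\bigr).\qedhere
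\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:forb}]
Apply Lemma~\ref{lem:phase} repeatedly to the set of unqueried pairs. When fewer than $4An^\alpha$ pairs remain, read them. The values of $\delta$ decrease at least geometrically, and they lie between $4An^{\alpha-2}$ and $1/2$. The costs therefore sum to $O(n^\theta)$ if $\theta>\alpha$, to $O(n^\alpha)$ if $\theta<\alpha$, and to $O(n^\theta\log n)$ if $\theta=\alpha$. Now apply Lemma~\ref{lem:price}.
\end{proof}

\begin{remark}
There is no further gap in the exponents above $3/2$. Fix $1\le\alpha<2$ and $A=\max\{10,1/(2-\alpha)\}$. Let $\cX$ consist of the graphs in which every $v$ vertices span at most $Av^\alpha$ edges. A uniform graph with $k=\lfloor n^\alpha\rfloor$ edges lies outside $\cX$ with probability at most
\[
\sum_{v=1}^n\left(\frac{\eu n}v\right)^v\left(\frac\eu A\left(\frac vn\right)^{2-\alpha}\right)^{Av}<\frac12.
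\]
Inequality~\eqref{eq:levels} holds for $\cX$ by the same proof, and gives $\sQ(\cX_n)=\Omega(n^{1+\alpha/2})$. Querying all pairs, with price $n^{1-\alpha/2}$ for an edge, gives a matching upper bound.
\end{remark}

\section{Conclusions}\label{sec:conc}

The quantum cost of learning a hereditary class is governed by how many of its members fit into an edit-distance ball. At the low end, half graphs and matchings (with their complements) mark the jumps to $n\log n$ and to $n^{3/2}$.

Several questions remain. We have not optimized the logarithmic factors in Theorems~\ref{thm:bip} and~\ref{thm:gen}. For arbitrary graphs, Theorem~\ref{thm:gen} describes the largest cost per vertex up to size $n$, and it would be good to have a formula for each individual $n$. Our bounds concern queries only. The algorithm of Lemma~\ref{lem:algo} uses eigenvectors of exponentially large matrices, and we do not know for which classes it can be made time-efficient. Finally, the relabelings of one fixed graph do not form a hereditary class. Our results bound their complexity from above by that of their hereditary closure, but a characterization for every fixed graph is open.

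\appendix
\section{Comparing two concave functions}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:gh}]
Put $\psi(u)=u\ln u-u+1$. The inequality $\ln\sqrt u\le\sqrt u-1$ gives $\psi(u)\le(2\sqrt u+1)(\sqrt u-1)^2$, which is at most $5(\sqrt u-1)^2$ for $u\le4$. For $u\ge4$, we have $\psi(u)\le u\ln u\le4(\sqrt u-1)^2\ln u$. So, with $L=5+4\ln(1/p)$,
\[
\psi(u)\le L(\sqrt u-1)^2\qquad\text{for }0\le u\le1/p.
\]

Write $P=\sin^2a$ and $p=\sin^2b$, where $a,b\in[0,\pi/2]$. The relative entropy of a bit with mean $P$ with respect to a bit with mean $p$ is
\begin{align*}
p\,\psi\left(\frac Pp\right)+(1-p)\,\psi\left(\frac{1-P}{1-p}\right)
&\le L\left[(\sqrt P-\sqrt p)^2+(\sqrt{1-P}-\sqrt{1-p})^2\right]\\
&=2L\bigl(1-\cos(a-b)\bigr)\le2L\sin^2(a-b).
\end{align*}
The expectation of the left side is $h(p)-\E h(P)$. Finally,
\[
\E\sin^2(a-b)=\E\left(\sqrt{P(1-p)}-\sqrt{p(1-P)}\right)^2=\sqrt{p(1-p)}\,\bigl(g(p)-\E g(P)\bigr).\qedhere
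\]
\end{proof}

\end{document}
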